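\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\sA{\mathscr{A}}\def\sD{\mathscr{D}}\def\sE{\mathscr{E}}\def\sR{\mathscr{R}}
\def\sT{\mathscr{T}}\def\sX{\mathscr{X}}\def\sY{\mathscr{Y}}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\be{\mathbf{e}}\def\bff{\mathbf{f}}\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bI{\mathbf{I}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}
\def\dd{\mathsf{d}}

\begin{document}

\title{\Large On the Stability of Odeco Tensors among Tensors of Low Rank:\\ Perturbation, Identifiability, and Approximation}
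\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The components of an orthogonally decomposable (odeco) tensor obey perturbation bounds free of eigengaps and dimensions, provided that the perturbed tensor is also odeco. We ask what remains true when the perturbed tensor is only known to have the same rank. For a tensor of order $p\ge3$ with singular values $\lambda_1\ge\dots\ge\lambda_r$ and a perturbation of spectral norm $\eps$, the worst error in a component is of the order $\eps+\eps^p\sum_i\lambda_i^{1-p}$, until this quantity reaches the order of $\lambda_r$. Nothing is assumed about the size or conditioning of the perturbed factors. We also determine, up to constants depending only on $p$, the spectral norm distance from any odeco tensor to the tensors of rank $k$. It can be far below $\lambda_{k+1}$: for the $r\times r\times r$ unit tensor it is $(1+o(1))(1-k/r)^{1/3}$ as $k/r\to1$.
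\end{abstract}

\section{Introduction.}
Tensor decompositions are useful in statistics largely because they are unique. The rank one terms of a tensor of order $p\ge3$ can be identified under mild conditions (\citealp{kruskal}), and so they can serve as parameters of a model. In many latent variable models the relevant tensor is \emph{orthogonally decomposable (odeco)}, meaning that
\begin{equation}\label{eq:odeco}
\sT=\sum_{i=1}^r\sT_i,\qquad \sT_i=\lambda_i\bu_i^{(1)}\circ\cdots\circ\bu_i^{(p)},\qquad \lambda_1\ge\dots\ge\lambda_r>0,
\end{equation}
with orthonormal vectors along each mode. See, e.g., \cite{aghkt}.

A recent account of spectral learning for such tensors is given by \cite{ay25}. It builds on the following result of \citet[Theorem 2.4]{ay23}. If $\sX$ is another odeco tensor and the spectral norm $\|\sX-\sT\|$ is at most $\eps$, then after a permutation the singular values agree to within $17\eps$, and the $i$th singular vectors to within $17\eps/\lambda_i$.

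The estimates computed in practice, however, are seldom odeco. The deflation algorithm of \cite{ay25} returns $r$ rank one terms whose factors need not be orthogonal, and so does alternating least squares. Kruskal's theorem suggests that this should be harmless, since \eqref{eq:odeco} is the only decomposition of $\sT$ with $r$ terms, orthogonal or not. We therefore ask: \emph{does the perturbation bound still hold if $\sX$ is merely a sum of $r$ rank one tensors?} It does not. The extent of the failure is measured by
\begin{equation}\label{eq:Phi}
\Phi(\eps)=\sum_{i=1}^r\frac{\eps^p}{\lambda_i^{p-1}},
\end{equation}
and this quantity settles three related problems. All constants below depend only on $p$.

\paragraph{Perturbation bounds.} If $\eps$ and $\Phi(\eps)$ are small compared with $\lambda_r$, the terms of $\sX$ match those of $\sT$ to within $C(\eps+\Phi(\eps))$. This order is attained for every $\sT$. We obtain the bound from a sharp estimate of the number of components that move by more than a given amount, which also allows $\sX$ to have surplus terms. The closest earlier result is the robust Kruskal theorem of \citet[Theorems 2.6 and 2.7]{bcv}. It covers a much wider class of tensors $\sT$, but it requires the competing decomposition to be bounded, measures the perturbation in Frobenius norm, and loses polynomial factors in the rank and the dimensions. The sum \eqref{eq:Phi} has appeared before, in an upper bound on the accumulated error of deflation (\citealp[Lemma 3.2]{mhg}). There the terms are already known to be close to those of $\sT$, whereas our main task is to prove such closeness.

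\paragraph{Identifiability.} Let $\rho$ solve $\Phi(\rho)=\lambda_r$, so that $\rho=\lambda r^{-1/p}$ when all singular values equal $\lambda$. Within distance $c\rho$ of $\sT$, every limit of tensors of rank at most $r$ has rank exactly $r$ and a unique decomposition. In particular, the diverging components studied by \cite{dsl} cannot occur. Within distance $C\rho$ there is already a tensor of rank less than $r$. For $p=3$ and more general $\sT$, \citet[Theorem 1.2]{edl} give a computable Frobenius ball in which rank $r$ approximation is well posed. Their radius is built from eigenvalue gaps of matrix pencils and is $O(1/r)$ for the real unit tensor. Ours is of order $r^{-1/3}$ in the weaker spectral norm, and is optimal.

\paragraph{Low rank approximation.} In Frobenius norm, a best rank $k$ approximation of an odeco tensor is obtained by truncating \eqref{eq:odeco}, as for matrices; see \cite{dot} and the references there. In spectral norm, truncation can be worse than optimal by a factor of order $k^{1/p}$. We find the order of the optimal error for every spectrum and every $k$. For the unit tensor it is $(1-k/r)^{1/p}$. General bounds on approximate rank, such as $\|\sT\|_{\rm F}^2/\eps^2$ (\citealp[Theorem 3.1]{erv}), do not detect this effect, because for the unit tensor they exceed $r$ whenever $\eps<1$.

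\medskip
The difficulty is that a nearby tensor may have singular factor matrices and, for all we know in advance, arbitrarily large terms. We split its terms at random into two groups, and annihilate one group along one mode and the other group along another. Removing terms by linear restrictions is the substitution method of algebraic complexity (\citealp{bcs}), and it also underlies the slice rank bound for diagonal tensors (\citealp{tao}). We then regard the leverage scores of these restrictions as functions of the random split, and show that most of them essentially depend on the position of a single term. This step is in the spirit of the theorem of \cite{fkn}, although Parseval's identity suffices for our purposes.

Section~\ref{sec:prelim} fixes notation and presents the example behind \eqref{eq:Phi}. Section~\ref{sec:perturb} gives the perturbation bounds and shows that they are optimal. Section~\ref{sec:approx} treats low rank approximation, and Section~\ref{sec:remarks} lists some open questions. The proofs are in Section~\ref{sec:proofs}.

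\section{Odeco and CP Decompositions.}\label{sec:prelim}

\subsection{Preliminaries.}
All tensors belong to $\RR^{d_1\times\dots\times d_p}$ with $p\ge3$, and $\sT$ is always the odeco tensor \eqref{eq:odeco}. It is a \emph{unit tensor} if all $\lambda_i=1$. We write $\sA(\bx_1,\dots,\bx_p)=\langle\sA,\bx_1\circ\dots\circ\bx_p\rangle$. The spectral norm $\|\sA\|$ is the maximum of this form over unit vectors. We use $\times_q$ for multiplication along mode $q$ and ${\sf Mat}_q$ for matricization along that mode. A \emph{term} is a tensor of rank at most one, and the (CP) rank of a tensor is the least number of terms that add up to it. The positive constants $c$ and $C$ depend only on $p$ and may change from line to line.

We measure errors by distances between terms, which control singular values and vectors at once. Indeed, if $\Delta=\|\mu\,\ba^{(1)}\circ\dots\circ\ba^{(p)}-\sT_i\|$ with $\mu\ge0$ and unit vectors $\ba^{(q)}$, then
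\begin{equation}\label{eq:term}
|\mu-\lambda_i|\le\Delta\qquad\text{and}\qquad \max\{\mu,\lambda_i\}\,\sin\angle(\ba^{(q)},\bu_i^{(q)})\le\Delta\quad\text{for all }q.
\end{equation}
The first bound is the triangle inequality. For the second, evaluate the difference at the factors of one term, after replacing its $q$th factor by the normalized part orthogonal to the $q$th factor of the other.

For $H\subset[r]$ put $\sT_H=\sum_{i\in H}\sT_i$ and $\Phi_H(\eps)=\eps^p\sum_{i\in H}\lambda_i^{1-p}$. The radius mentioned in the introduction is
\[
\rho=\Big(\lambda_r\Big/\sum_{i=1}^r\lambda_i^{1-p}\Big)^{1/p}.
\]
It satisfies $\lambda_rr^{-1/p}\le\rho\le\lambda_r$ and $\Phi(\eps)=\lambda_r(\eps/\rho)^p$.

Finally, let $\|\sA\|_{\sT}$ be the maximum of $|\sA(\bx_1,\dots,\bx_p)|$ over unit vectors such that $\bx_q\in{\rm span}\{\bu_1^{(q)},\dots,\bu_r^{(q)}\}$ for all but at most one $q$. Clearly $\|\sA\|_{\sT}\le\|\sA\|$.

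\subsection{An example.}
Take $\sT=\sum_{i=1}^r\be_i^{\circ3}$ and $n=r-1$. Let $\bff_j=\be_j-n^{-1}(\be_1+\dots+\be_n)$ for $j\le n$, and
\[
\sX=\sum_{j=1}^n\big(\bff_j+n^{-1/3}\be_r\big)^{\circ3}.
\]
Since $\sum_j\bff_j=0$,
\[
\sX(\bx,\bx,\bx)=\sum_{j=1}^n\langle\bff_j,\bx\rangle^3+3n^{-1/3}x_r\sum_{j=1}^n\langle\bff_j,\bx\rangle^2+x_r^3.
\]
On the unit sphere the first sum is within $3n^{-1/2}$ of $\sum_{j\le n}x_j^3$, and the middle expression is at most $3n^{-1/3}$ in absolute value. The spectral norm of a symmetric tensor is the maximum absolute value of its form on the sphere (\citealp{banach}), so $\|\sX-\sT\|=O(r^{-1/3})$. Yet $\sX$ has only $r-1$ terms, and none of them is near $\be_r^{\circ3}$.

Each term has been tilted slightly towards $\be_r$. The first order effects of these tilts involve different coordinates and do not add up in spectral norm. The third order effects all point in the same direction, and together they supply the missing component. In general the $j$th component can be tilted by an angle $\eps/\lambda_j$, which supplies a weight $\lambda_j(\eps/\lambda_j)^p$. The total weight available is $\Phi(\eps)$.

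\section{Perturbation Bounds.}\label{sec:perturb}

\subsection{Upper bounds.}
Our main result says that, up to constants, no decomposition behaves worse than this example suggests.

\begin{theorem}\label{th:count}
There are constants $C_0,c_0>0$, depending only on $p$, with the following property. Let $\sX=\sum_{j=1}^{r+s}\sX_j$ be a sum of $r+s$ terms, $s\ge0$, and suppose that $\|\sX-\sT\|_{\sT}\le\eps$ for some $\eps>0$. Then there is an injection $\pi:[r]\to[r+s]$ such that
\[
\#\big\{i:\|\sX_{\pi(i)}-\sT_i\|>t\big\}\le C_0\Big(s+\frac{\Phi(\eps)}{t}\Big)\qquad\text{whenever }C_0\eps\le t\le c_0\lambda_r.
\]
\end{theorem}

The bound involves no dimension, eigengap or condition number. Taking $s=0$ and $t=C_0\eps$ shows that the odeco perturbation bound survives, with a larger constant, for all but $\sum_i(\eps/\lambda_i)^{p-1}$ components. For this it is enough that $\eps$ be a small constant multiple of $\lambda_r$. To control every component we need $\eps$ to be small compared with $\rho$.

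\begin{theorem}\label{th:perturb}
Let $\sX$ have rank at most $r$, or be a limit of such tensors, and suppose that $\eps=\|\sX-\sT\|\le c\rho$. Then $\sX$ has rank exactly $r$, and its decomposition $\sX=\sum_{i=1}^r\sX_i$ into $r$ terms is unique up to order. For a suitable order,
\begin{equation}\label{eq:main}
\max_{1\le i\le r}\|\sX_i-\sT_i\|\le C\big(\eps+\Phi(\eps)\big).
\end{equation}
\end{theorem}

Write $\sX_i=\hat\lambda_i\hat\bu_i^{(1)}\circ\dots\circ\hat\bu_i^{(p)}$ with $\hat\lambda_i>0$ and unit factors. By \eqref{eq:term},
\[
|\hat\lambda_i-\lambda_i|\le C\big(\eps+\Phi(\eps)\big)\qquad\text{and}\qquad
\max_{1\le q\le p}\sin\angle(\hat\bu_i^{(q)},\bu_i^{(q)})\le\frac{C(\eps+\Phi(\eps))}{\lambda_i}.
\]

\subsection{Optimality.}
The next result extends the example to all orders and spectra. It says that the components in a set $H$ can supply the weight $\Phi_H(\eps)$ to the other components, in any proportions.

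\begin{proposition}\label{pr:transfer}
Let $G,H\subset[r]$ be disjoint, and let $0<\eps\le\lambda_j$ for all $j\in H$. Suppose that $\omega_i\ge0$, $i\in G$, satisfy $\sum_{i\in G}\omega_i\le\Phi_H(\eps)$. Then there are terms $\sX_j$, $j\in H$, such that
\[
\Big\|\sum_{j\in H}\sX_j-\sT_H-\sum_{i\in G}\omega_i\,\bu_i^{(1)}\circ\dots\circ\bu_i^{(p)}\Big\|\le(2^p+2p+1)\,\eps .
\]
\end{proposition}

\begin{corollary}\label{co:sharp}
For every odeco tensor $\sT$ and all $0<\eps\le t\le\lambda_r$, there is a sum $\sX$ of $r$ terms with $\|\sX-\sT\|\le C\eps$, in which at least $\lfloor\Phi(\eps)/(2t)\rfloor$ terms are at distance at least $t$ from every $\sT_i$.
\end{corollary}

Thus the quantity $\Phi(\eps)/t$ in Theorem~\ref{th:count} has the right order. So does $s$, as one sees by splitting $s\le r$ components into halves. Taking $t=\Phi(\eps)/2$ shows that \eqref{eq:main} is optimal when $\Phi(\eps)\ge2\eps$. Otherwise it suffices to increase one singular value by $\eps$. The radius $\rho$ is optimal too, by \eqref{eq:radius} below.

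To see what this means for spectral learning, let $\sY=\sT+\sE$, where all $d_q=d$, all $\lambda_i=\lambda$, and $\sE$ has independent standard Gaussian entries. Then $\|\sE\|\asymp\sqrt d$ with high probability. Consider all sums $\sX$ of $r$ terms that fit the data in the sense that $\|\sY-\sX\|\le2\|\sE\|$. If $\lambda\ge C\sqrt d\,r^{1/p}$, the largest relative error of a component among these fits is of order
\[
\frac{\sqrt d}{\lambda}+r\Big(\frac{\sqrt d}{\lambda}\Big)^p.
\]
In this range, a small residual alone guarantees the rate $\sqrt d/\lambda$ precisely when $\lambda\gtrsim\sqrt d\,r^{1/(p-1)}$. For odeco fits, $\lambda\gtrsim\sqrt d$ is enough.

\section{Low Rank Approximation.}\label{sec:approx}
For $1\le k<r$, define
\[
\alpha_k(\sT)=\inf\{\|\sT-\sX\|:\ {\rm rank}(\sX)\le k\}.
\]
Truncation gives $\alpha_k(\sT)\le\lambda_{k+1}$, and for matrices this is an equality. The matrix proof uses the min-max principle, which fails for odeco tensors (\citealp[Proposition 2.3]{ay23}). For a unit tensor, restricting the first mode to a subspace of codimension $k$ on which $\sX$ vanishes yields only $\alpha_k(\sT)\ge(1-k/r)^{1/2}$. The true order is found by balancing the weight of the discarded components against the weight that the retained ones can supply.

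\begin{theorem}\label{th:ey}
Let $\eps_k\in(0,\lambda_{k+1})$ be the unique solution of
\begin{equation}\label{eq:balance}
\sum_{i>k}(\lambda_i-\eps)_+=\sum_{j\le k}\frac{\eps^p}{\lambda_j^{p-1}} .
\end{equation}
Then $c\,\eps_k\le\alpha_k(\sT)\le C\eps_k$.
\end{theorem}

Three cases are worth recording. If $2k\le r$, evaluating both sides of \eqref{eq:balance} at $\lambda_{2k}/2$ gives $\eps_k\ge\lambda_{2k}/2$. Truncation is therefore optimal up to a constant when $\lambda_{2k}$ is comparable to $\lambda_{k+1}$.

If $k=r-1$, the equation reads $(\eps/\rho)^p=1-x+x^p$ with $x=\eps/\lambda_r$. The right side lies between $2^{-p}$ and $1$, so
\begin{equation}\label{eq:radius}
c\rho\le\alpha_{r-1}(\sT)\le C\rho .
\end{equation}

For a unit tensor, the equation reads $\eps^p=(1-k/r)(1-\eps+\eps^p)$, so $\alpha_k(\sT)\asymp(1-k/r)^{1/p}$. When $p=3$ we can also identify the leading constant.

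\begin{theorem}\label{th:unit}
Let $\sT$ be a unit tensor of order three and rank $r$. For all $1\le k<r$,
\[
\Big|\alpha_k(\sT)-\Big(1-\frac kr\Big)^{1/3}\Big|\le C\Big(1-\frac kr\Big)^{1/2}.
\]
In particular, the distance from $\sT$ to the tensors of smaller rank is $r^{-1/3}+O(r^{-1/2})$.
\end{theorem}

\section{Concluding Remarks.}\label{sec:remarks}
In the perturbation theory of odeco tensors, freedom from eigengaps needs only the orthogonality of the signal. Freedom from the rank uses the orthogonality of the estimate as well. Without it, small errors in many components can combine into a large error in one, and $\Phi(\eps)$ is the order of the resulting loss.

We have not optimized the dependence of the constants on $p$, and we do not know the analogue of Theorem~\ref{th:unit} for $p\ge4$. Our lower bounds on the error concern the worst decomposition with a small residual. They leave open whether a particular estimator, such as the least squares fit of rank $r$ under random noise, avoids the term $\Phi(\eps)$.

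\section{Proofs}\label{sec:proofs}
After an orthogonal change of basis in each mode, we may assume that $\bu_i^{(q)}=\be_i$. For $U\subset[r]$, we write $\RR^U$ for the span of $\{\be_i:i\in U\}$ in the mode under consideration. Terms are written as $\sX_j=\mu_j\ba_j^{(1)}\circ\dots\circ\ba_j^{(p)}$ with $\mu_j\ge0$ and unit factors, which are chosen arbitrarily if $\mu_j=0$. For $j\le r$ put
\[
\Delta_j=\|\sX_j-\sT_j\|,\qquad \bb_j^{(q)}=\ba_j^{(q)}-\langle\ba_j^{(q)},\be_j\rangle\be_j .
\]
By \eqref{eq:term},
\begin{equation}\label{eq:b}
\max\{\mu_j,\lambda_j\}\,\|\bb_j^{(q)}\|\le\Delta_j,\qquad\text{and hence}\qquad \mu_j\prod_{q=1}^p\|\bb_j^{(q)}\|\le\frac{\Delta_j^p}{\lambda_j^{p-1}} .
\end{equation}
The lemmas stated along the way are proved in Section~\ref{sec:lemmas}.

\subsection{Proofs of Results in Section~\ref{sec:perturb}}
Given $U\subset[r]$ and subspaces $V_1,\dots,V_p$ of $\RR^U$, call a tuple $(\bx_1,\dots,\bx_p)$ \emph{admissible} if $\bx_q\in\RR^U$ for all but at most one $q$, and $\bx_q\in V_q$ for at least one $q$. Fix
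\[
K=600p,\qquad \kappa=10^{-6}p^{-2}.
\]
The first lemma finds one term close to one component. The second shows that pairs already found can be subtracted at the cost of a few linear constraints.

\begin{lemma}\label{le:match}
Let $U\subset[r]$ have $n\ge1$ elements, and let $\sY=\sum_{j\in W}\sX_j$ be a sum of $n+s$ terms, $s\ge0$. Let $V_1,\dots,V_p$ have codimension at most $m$ in $\RR^U$. Suppose that
\[
|(\sY-\sT_U)(\bx_1,\dots,\bx_p)|\le\tau\prod_q\|\bx_q\|
\]
for all admissible tuples. If $\tau\le\kappa\lambda_r$ and $m+s\le\kappa n$, then $\|\sX_j-\sT_i\|\le K\tau$ for some $i\in U$ and $j\in W$.
\end{lemma}

\begin{lemma}\label{le:subtract}
Let $M\subset[r]$ and $U=[r]\setminus M$, and suppose that $\Delta_j\le t\le\lambda_r$ for all $j\in M$. Put $\sR=\sum_{j\in M}(\sX_j-\sT_j)$ and $\Psi=\sum_{j\in M}\Delta_j^p/\lambda_j^{p-1}$. For every $\zeta>0$ there are subspaces $V_1,\dots,V_p$ of codimension at most $\Psi/\zeta+pt\Psi/\zeta^2$ in $\RR^U$ such that $|\sR(\bx_1,\dots,\bx_p)|\le2\zeta\prod_q\|\bx_q\|$ for all admissible tuples.
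\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:count}]
Construct $\pi$ greedily, by repeatedly pairing an unpaired component and an unpaired term at the smallest distance. Relabel the terms so that $\pi(i)=i$. Define
\[
M(t)=\{i\le r:\Delta_i\le t\},\qquad N(t)=r-|M(t)|,\qquad \Psi(t)=\sum_{i\in M(t)}\frac{\Delta_i^p}{\lambda_i^{p-1}}.
\]
The distances selected by the greedy rule are nondecreasing. Therefore
\begin{equation}\label{eq:maximal}
\|\sX_j-\sT_i\|>t\qquad\text{for all }i\in[r]\setminus M(t)\text{ and }j\in[r+s]\setminus M(t).
\end{equation}

Let $t_0=3K\eps$ and $t_0\le t\le K\kappa\lambda_r$; note that $K\kappa<1$. Apply Lemma~\ref{le:subtract} with $M=M(t)$ and $\zeta=t/(3K)$. It gives subspaces of codimension at most $m=C\Psi(t)/t$. For $\sY=\sum_{j\notin M(t)}\sX_j$ we have $\sY-\sT_U=(\sX-\sT)-\sR$. On admissible unit vectors this form is at most $\eps+2\zeta\le t/K$ in absolute value. If $N(t)\ge1$ and $m+s\le\kappa N(t)$, Lemma~\ref{le:match} with $\tau=t/K$ would contradict \eqref{eq:maximal}. Consequently, for some $C_1\ge1$ depending only on $p$,
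\begin{equation}\label{eq:self}
tN(t)\le C_1\big(st+\Psi(t)\big).
\end{equation}

It remains to replace $\Psi(t)$ by $\Phi(t_0)$. Let $c_0=\min\{K\kappa,1/(4C_1)\}$. We may assume that $t_0\le c_0\lambda_r$, and we put
\[
A=\sup_{t_0\le t\le c_0\lambda_r}\frac{tN(t)}{st+\Phi(t_0)}<\infty .
\]
For $i\in M(t)$ we have $\Delta_i^p\le t_0^p+p\int_{t_0}^tu^{p-1}\mathbf 1\{\Delta_i>u\}\,du$. Thus, for $t_0\le t\le c_0\lambda_r$,
\[
\Psi(t)\le\Phi(t_0)+\frac{p}{\lambda_r^{p-1}}\int_{t_0}^tu^{p-1}N(u)\,du\le\Phi(t_0)+2c_0A\big(st+\Phi(t_0)\big).
\]
With \eqref{eq:self} this gives $A\le C_1(1+2c_0A)\le C_1+A/2$, so $A\le2C_1$. Since $\Phi(t_0)=(3K)^p\Phi(\eps)$, the theorem holds with $C_0=2C_1(3K)^p$. For later use, we note that the last display also gives
\begin{equation}\label{eq:Psi}
\Psi(c_0\lambda_r)\le2\Phi(t_0)\le C\Phi(\eps)\qquad\text{if }s=0\text{ and }C_0\eps\le c_0\lambda_r.
\end{equation}
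\end{proof}

\begin{lemma}\label{le:unique}
Suppose that $\sum_{i=1}^r\sX_i=\sum_{i=1}^r\tilde\sX_i$, where the terms $\sX_i$ and $\tilde\sX_i$ are both within $\lambda_i/(80p)$ of $\sT_i$ for each $i$. Then $\sX_i=\tilde\sX_i$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:perturb}]
Consider any sum of $r$ terms within $\eps'$ of $\sT$, where $0<\eps'\le2c\rho$. Let $t=2C_0(\eps'+\Phi(\eps'))$. Then $t\le2C_0(2c+(2c)^p)\lambda_r$, which is at most $\min\{c_0,1/(80p)\}\lambda_r$ if $c$ is small. By Theorem~\ref{th:count}, the number of components with error above $t$ is at most $1/2$. Hence, after reordering, every term is within $t$ of the corresponding $\sT_i$.

Apply this to a sequence of tensors of rank at most $r$ converging to $\sX$, with $\eps'\to\eps$. Their terms are bounded, and so converge along a subsequence. The limits are terms that add up to $\sX$ and satisfy \eqref{eq:main}. The first paragraph also applies to every decomposition of $\sX$ into $r$ terms. No such decomposition contains a zero term, because $t<\lambda_r$, and so the rank is $r$. Any two of them agree up to order by Lemma~\ref{le:unique}.
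\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:transfer}]
We work in $\RR^r$ in every mode. For $j\in H$ let $\delta_j=\eps/\lambda_j\le1$. Index $j$ contributes $\lambda_j\delta_j^p\le\eps$ to $\Phi_H(\eps)$. We can therefore choose disjoint, possibly empty, sets $H_i\subset H$ with
\[
\omega_i-\eps\le\Phi_{H_i}(\eps)\le\omega_i\qquad(i\in G).
\]
Indeed, treat the $i\in G$ in turn, and add unused indices to $H_i$ until the left inequality holds. The unused indices contribute at least $\omega_i$ when the turn of $i$ begins. Let $H'=\bigcup_iH_i$ and $\bw_i=\sum_{j\in H_i}\lambda_j\delta_j^{p-1}\be_j$. Expanding the powers gives
\begin{equation}\label{eq:expand}
\sum_{i\in G}\sum_{j\in H_i}\lambda_j(\be_j+\delta_j\be_i)^{\circ p}=\sT_{H'}+\sum_{i\in G}\Phi_{H_i}(\eps)\,\be_i^{\circ p}+\sR_1+\sR_2 .
\end{equation}
Here $\sR_1$ collects the products with exactly one factor $\be_j$. It is the sum of $\sum_i\bw_i\circ\be_i^{\circ(p-1)}$ and the analogous tensors with $\bw_i$ in the other $p-1$ positions. The tensor $\sR_2$ collects the products with between $2$ and $p-1$ factors $\be_j$. For a fixed set of positions of these factors, their sum has norm at most $\max_j\lambda_j\delta_j=\eps$, by the Cauchy--Schwarz inequality in two of those positions. Thus $\|\sR_2\|\le2^p\eps$.

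The $\bw_i$ have disjoint supports. Let $\bP$ project onto the orthogonal complement of those $\bw_i$ with $\|\bw_i\|>\eps$, and apply $\bP$ to \eqref{eq:expand} in every mode. This does not increase $\|\sR_2\|$. Since $\bP\be_i=\be_i$ and $\|\bP\bw_i\|\le\eps$ for $i\in G$, and since $p-1\ge2$, the image of $\sR_1$ has norm at most $p\eps$. For $j\in H_i$, either $\bP\be_j=\be_j$ or
\[
\lambda_j\|(\bI-\bP)\be_j\|=\frac{\lambda_j^2\delta_j^{p-1}}{\|\bw_i\|}\le\eps\,\delta_j^{p-3}\le\eps .
\]
Hence $\|\sT_{H'}\times_q(\bI-\bP)\|\le\eps$ for each $q$, and the image of $\sT_{H'}$ is within $p\eps$ of $\sT_{H'}$. Finally, replacing $\Phi_{H_i}(\eps)$ by $\omega_i$ costs at most $\eps$. The claim follows with $\sX_j=\lambda_j(\bP\be_j+\delta_j\be_i)^{\circ p}$ for $j\in H_i$ and $\sX_j=\sT_j$ for $j\in H\setminus H'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:sharp}]
Let $m=\lfloor\Phi(\eps)/(2t)\rfloor$. Since $\Phi(\eps)\le r\eps$, we have $m\le r/2$. Take $G=[m]$ and $H=[r]\setminus G$. The summands in \eqref{eq:Phi} are nondecreasing, so $\Phi_H(\eps)\ge\Phi(\eps)/2\ge mt$. Apply Proposition~\ref{pr:transfer} with $\omega_i=t$, and add the terms $\sX_i=(\lambda_i-t)\be_i^{\circ p}$ for $i\in G$. Each of these is at distance $t$ from $\sT_i$, and at distance at least $\lambda_r$ from every other component.
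\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:approx}}

\begin{lemma}\label{le:trace}
Let $\sX=\sum_j\sX_j$ satisfy $\|\sX-\sT\|\le\eps$. Let $M,U\subset[r]$ be disjoint, and suppose that at most $m$ nonzero terms have an index outside $M$. Then
\[
\sum_{i\in U}(\lambda_i-\eps)_+\le m\max_{i\in U}\lambda_i+\sum_{j\in M}\mu_j\prod_{q=1}^p\|\bb_j^{(q)}\| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:ey}]
The left side of \eqref{eq:balance} is continuous and nonincreasing, is positive at $0$, and vanishes at $\lambda_{k+1}$. The right side increases strictly from $0$. So $\eps_k$ is well defined.

For the upper bound, apply Proposition~\ref{pr:transfer} with $\eps=\eps_k$, $H=[k]$, $G=[r]\setminus[k]$ and $\omega_i=(\lambda_i-\eps_k)_+$. Replacing $\omega_i$ by $\lambda_i$ costs at most a further $\eps_k$.

For the lower bound, let $\sX$ be a sum of $k$ terms and $\eps=\|\sX-\sT\|$. This is positive because ${\sf Mat}_1(\sT)$ has rank $r$. If $C_0\eps>c_0\lambda_k$, then $\eps\ge c\,\eps_k$. Otherwise, observe that $\|\sT-\sT_{[k]}\|_{\sT_{[k]}}=0$, so that $\|\sX-\sT_{[k]}\|_{\sT_{[k]}}\le\eps$. We may thus apply Theorem~\ref{th:count} and \eqref{eq:Psi} to $\sT_{[k]}$. After relabeling, the set $M=\{j\le k:\Delta_j\le c_0\lambda_k\}$ satisfies
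\[
k-|M|\le\frac{C\Phi_{[k]}(\eps)}{\lambda_k},\qquad \sum_{j\in M}\frac{\Delta_j^p}{\lambda_j^{p-1}}\le C\Phi_{[k]}(\eps).
\]
Lemma~\ref{le:trace} with $U=[r]\setminus[k]$, together with \eqref{eq:b}, now gives $\sum_{i>k}(\lambda_i-\eps)_+\le C_2\Phi_{[k]}(\eps)$ for some $C_2\ge1$. At the point $C_2^{1/p}\eps$, the left side of \eqref{eq:balance} is therefore at most the right side. Hence $C_2^{1/p}\eps\ge\eps_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unit}]
Write $\theta=1-k/r$. Since $0\le\alpha_k(\sT)\le1$, we may assume that $\theta$ is below a small numerical constant.

\emph{Upper bound.} Let $n=\lfloor k/(r-k)\rfloor\ge1/\theta-2$, and choose disjoint sets $H_i\subset[k]$ of size $n$ for $k<i\le r$. Let $\bP$ be the orthogonal projection that subtracts the mean within each $H_i$ and leaves the other coordinates unchanged. Let $\delta\in(0,n^{-1/3})$ solve $n\delta^3=1-\delta$. Define $\sX=\sum_{j\le k}\sX_j$, where $\sX_j=(\bP\be_j+\delta\be_i)^{\circ3}$ if $j\in H_i$, and $\sX_j=\be_j^{\circ3}$ if $j$ lies in no $H_i$.

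For a unit vector $\bx$ put $\by=\bP\bx$ and $\xi_i^2=\sum_{j\in H_i}y_j^2$. Since $\sum_{j\in H_i}y_j=0$,
\[
(\sX-\sT)(\bx,\bx,\bx)=\sum_{j\le k}(y_j^3-x_j^3)+\delta\sum_{i>k}(3x_i\xi_i^2-x_i^3).
\]
As $|y_j-x_j|\le n^{-1/2}$, the first sum is at most $3n^{-1/2}$ in absolute value. Moreover
\[
|3x_i\xi_i^2-x_i^3|=|{\rm Re}\,(x_i+\sqrt{-1}\,\xi_i)^3|\le x_i^2+\xi_i^2,
\]
and these bounds add up to at most $1$. By the theorem of Banach quoted in Section~\ref{sec:prelim}, $\|\sX-\sT\|\le n^{-1/3}+3n^{-1/2}\le\theta^{1/3}+C\theta^{1/2}$.

\emph{Lower bound.} Let $\sX$ be a sum of $k$ terms and $\eps=\|\sX-\sT\|>0$. We may assume that $\eps\le\theta^{1/3}$, so $\eps$ is small. Add $r-k$ zero terms, apply Theorem~\ref{th:count}, and relabel. With $M(t)$ and $N(t)$ as in its proof,
\[
N(t)\le Cr\eps^3/t\qquad\text{for }t_1:=C_0\eps\le t\le t_2:=\sqrt\eps .
\]
Put $M_1=M(t_1)$ and $M_2=M(t_2)$. The terms indexed by $M_2$ are nonzero, so at most $k-|M_2|$ nonzero terms remain. Lemma~\ref{le:trace} with $M=M_2$ and $U=[r]\setminus M_2$ gives
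\begin{equation}\label{eq:deficit}
r-k\le\eps N(t_2)+\sum_{j\in M_2}\mu_j\prod_{q=1}^3\|\bb_j^{(q)}\| .
\end{equation}
Here $\eps N(t_2)\le Cr\eps^{7/2}$. By \eqref{eq:b}, the indices in $M_2\setminus M_1$ contribute at most
\[
\sum_{j\in M_2\setminus M_1}\Delta_j^3\le t_1^3N(t_1)+3\int_{t_1}^{t_2}u^2N(u)\,du\le Cr\eps^4 .
\]
For the indices in $M_1$ we claim that
\begin{equation}\label{eq:excess}
\sum_{i\in M_1}\big(\|\bb_i^{(q)}\|-\eps\big)_+\le Cr\eps^2\qquad(q=1,2,3).
\end{equation}

By symmetry, take $q=1$. For $i\in M_1$ we have $|\mu_i-1|\le C\eps$ and $\|\bb_i^{(1)}\|\le C\eps$. Moving signs into the first factor, we may also assume that $\ba_i^{(2)}$ and $\ba_i^{(3)}$ are within $C\eps$ of $\be_i$. Let $\bQ$ project onto the orthogonal complement of $\{\ba_j^{(2)}:j\notin M_1\}$, and put $\gamma_i=\|\bQ\ba_i^{(2)}-\be_i\|$. Since $\sum_i\|(\bI-\bQ)\be_i\|^2\le N(t_1)\le Cr\eps^2$, the Cauchy--Schwarz inequality gives $\sum_{i\in M_1}\gamma_i\le Cr\eps$.

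Fix $i\in M_1$ with $\bb_i^{(1)}\ne0$, and evaluate $\sX-\sT$ at $(\bb_i^{(1)}/\|\bb_i^{(1)}\|,\bQ\be_i,\be_i)$. Both $\sT$ and the terms outside $M_1$ vanish there. The value of $\sX_i$ is at least $\|\bb_i^{(1)}\|-C\eps(\eps+\gamma_i)$. Therefore
\[
\|\bb_i^{(1)}\|-\eps\le C\eps(\eps+\gamma_i)+\sum_{j\in M_1\setminus\{i\}}\mu_j\,|\langle\bQ\ba_j^{(2)},\be_i\rangle|\,|\langle\ba_j^{(3)},\be_i\rangle| .
\]
Summed over $i$, the last sum is at most $\sum_{j\in M_1}\mu_j\gamma_j\|\bb_j^{(3)}\|\le Cr\eps^2$. This proves \eqref{eq:excess}.

For $j\in M_1$, all $\|\bb_j^{(q)}\|$ are at most $C\eps$, so
\[
\prod_q\|\bb_j^{(q)}\|\le\eps^3+C\eps^2\sum_q\big(\|\bb_j^{(q)}\|-\eps\big)_+ .
\]
Thus $M_1$ contributes at most $r\eps^3(1+C\eps)$ to \eqref{eq:deficit}. Altogether, $\theta\le\eps^3(1+C\sqrt\eps)\le\eps^3(1+C\theta^{1/6})$, which implies $\eps\ge\theta^{1/3}-C\theta^{1/2}$.
\end{proof}

\subsection{Proofs of Lemmas}\label{sec:lemmas}

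\begin{proof}[Proof of Lemma~\ref{le:match}]
Let $\sigma$ be uniform on $\{-1,1\}^W$, and put $J=\{j:\sigma_j=-1\}$ and $J^c=W\setminus J$. We abbreviate $J\cup\{j\}$ and $J\setminus\{j\}$ to $J+j$ and $J-j$. Let $\bP_J^{(q)}$ be the orthogonal projection onto
\[
\{\bx\in V_q:\ \bx\perp\ba_j^{(q)}\text{ for all }j\in J\}.
\]
For $i\in U$ define
\[
f_i^{(q)}(J)=\|\bP_J^{(q)}\be_i\|^2,\qquad F_i^{(q)}(\sigma)=2f_i^{(q)}(J)-1\in[-1,1].
\]
If the terms were exactly the components and $m=0$, each $F_i^{(q)}$ would be a single coordinate of $\sigma$. We first show that this is nearly so for most $i$. Put $\eta=1/100$ and $h=8\kappa n$.

\emph{Step 1: complementary splits.} Let $q\ne q'$ and $l\in U$. Take $\by$ in the range of $\bP_J^{(q)}$ and $\bz$ in the range of $\bP_{J^c}^{(q')}$. Place them in modes $q$ and $q'$, and place $\be_l$ in all other modes, of which there is at least one. This tuple is admissible and annihilates every term of $\sY$. Hence $\lambda_l|y_lz_l|\le\tau\|\by\|\|\bz\|$. Choosing $\by=\bP_J^{(q)}\be_l$ gives
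\begin{equation}\label{eq:split}
\lambda_l\,f_l^{(q)}(J)^{1/2}\,|z_l|\le\tau\|\bz\|\qquad\text{for all }\bz\text{ in the range of }\bP_{J^c}^{(q')} .
\end{equation}
In particular, $f_l^{(q)}(J)f_l^{(q')}(J^c)\le\kappa^2$. On the other hand, $\sum_lf_l^{(q)}(J)$ is the rank of $\bP_J^{(q)}$, which is at least $n-m-|J|$.

For $x,y\in[-1,1]$ let $\dd(x,y)=1-xy\ge0$. This function satisfies the triangle inequality: the inequality is affine in each variable and holds when all variables are $\pm1$. Since $1+(2f-1)(2g-1)=2(1-f-g+2fg)$, the preceding bounds give, for all $\sigma$ and $q\ne q'$,
\begin{equation}\label{eq:pair}
\sum_{i\in U}\dd\big(F_i^{(q)}(\sigma),-F_i^{(q')}(-\sigma)\big)\le2n-2(n-2m-s)+4n\kappa^2\le h .
\end{equation}
Write $F_i=F_i^{(1)}$. We apply the triangle inequality along the chain $F_i^{(1)}(\sigma)$, $-F_i^{(2)}(-\sigma)$, $F_i^{(3)}(\sigma)$, $-F_i^{(1)}(-\sigma)$, and along the chain $F_i^{(q)}(\sigma)$, $-F_i^{(q')}(-\sigma)$, $F_i^{(1)}(\sigma)$ with $q'\notin\{1,q\}$. This yields
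\begin{equation}\label{eq:chains}
\sum_{i\in U}\dd\big(F_i(\sigma),-F_i(-\sigma)\big)\le3h,\qquad \sum_{i\in U}\dd\big(F_i^{(q)}(\sigma),F_i(\sigma)\big)\le2h .
\end{equation}

\emph{Step 2: most $F_i$ depend on one term.} Expand $F_i(\sigma)=\sum_{S\subset W}\hat F_i(S)\prod_{j\in S}\sigma_j$. The discrete derivative of $F_i$ in direction $j$ is
\[
D_jF_i=f_i^{(1)}(J-j)-f_i^{(1)}(J+j).
\]
These numbers are diagonal entries of a projection of rank at most one. Thus $D_jF_i\ge0$ and $\sum_iD_jF_i\le1$. It follows that $w_{ij}:=\hat F_i(\{j\})=\EE D_jF_i$ satisfies $w_{ij}\ge0$ and $\sum_iw_{ij}\le1$. By Parseval's identity (see, e.g., \citealp[Chapter 2]{odonnell}),
\[
\sum_i\sum_S|S|\,\hat F_i(S)^2=\sum_j\EE\sum_i(D_jF_i)^2\le n+s .
\]
The first inequality in \eqref{eq:chains} gives
\[
\sum_i\sum_{|S|\text{ odd}}\hat F_i(S)^2\ge-\sum_i\EE\,F_i(\sigma)F_i(-\sigma)\ge n-3h .
\]
An odd set that is not a singleton has at least three elements. Hence $2\sum_{i,j}w_{ij}^2\ge3(n-3h)-(n+s)$. Since $\sum_iw_{ij}^2\le\max_iw_{ij}$, we obtain
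\[
\sum_{j\in W}\big(1-\max_iw_{ij}\big)\le\tfrac92h+\tfrac32s\le5h .
\]
So for all but $5h/\eta$ indices $j$ there is an $i$ with $w_{ij}\ge1-\eta$. No $i$ serves two indices $j$, because $\sum_jw_{ij}^2\le1$. We thus obtain at least $n-5h/\eta$ indices $i$, and distinct indices $j(i)\in W$, with
\[
\EE\,\dd(\sigma_{j(i)},F_i)=1-w_{i,j(i)}\le\eta.
\]
Discard those $i$ for which $\EE\,\dd(F_i^{(q)},F_i)>\eta$ for some $q\ge2$. By \eqref{eq:chains}, there are at most $2(p-1)h/\eta$ of them. Let $U_1$ be the remaining set and $B=U\setminus U_1$. Then
\[
|B|\le\frac{(2p+3)h}{\eta}\le\frac{24p\kappa n}{\eta}\le\frac{\eta n}{4p}.
\]
For $i\in U_1$ and every $q$, we have $\EE\,\dd(\sigma_{j(i)},F_i^{(q)})\le2\eta$. Restricting the expectation to the event $\sigma_{j(i)}=1$ gives
\begin{equation}\label{eq:dictator}
\EE\big[1-f_i^{(q)}(J-j(i))\big]\le2\eta\qquad(i\in U_1,\ 1\le q\le p).
\end{equation}

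\emph{Step 3: choice of the pair.} Let $\tilde\bP_J^{(q)}$ project onto the vectors in the range of $\bP_J^{(q)}$ that vanish on $B$, and let $\tilde f_i^{(q)}(J)=\|\tilde\bP_J^{(q)}\be_i\|^2$. The differences $f_i^{(q)}-\tilde f_i^{(q)}$ are nonnegative, and their sum over $i$ is at most $|B|$. Replacing $J$ by $J-j(i)$ at most doubles the expectation of a nonnegative function. Therefore
\[
\sum_{i\in U_1}\sum_{q=1}^p\EE\big[(f_i^{(q)}-\tilde f_i^{(q)})(J-j(i))\big]\le2p|B|\le\eta n/2\le\eta|U_1| .
\]
We can thus fix $i\in U_1$ and $j=j(i)$ such that
\begin{equation}\label{eq:chosen}
\EE\big[1-\tilde f_i^{(q)}(J-j)\big]\le3\eta\qquad(1\le q\le p).
\end{equation}

\emph{Step 4: the factors of $\sX_j$.} Put
\[
\by=\tilde\bP^{(2)}_{J-j}\be_i,\qquad \bz=\bP^{(3)}_{J^c-j}\be_i,\qquad \Omega=\{y_i\ge1/2,\ z_i\ge1/2\}.
\]
Both vectors have norm at most $1$. Since $J^c$ has the same distribution as $J$, Markov's inequality with \eqref{eq:dictator} and \eqref{eq:chosen} gives $\PP(\Omega^c)\le10\eta$.

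Contract modes $2,\dots,p$ with $\by,\bz,\be_i,\dots,\be_i$. All terms other than $\sX_j$ vanish, so $\sY$ becomes $\beta\ba_j^{(1)}$ for a scalar $\beta$. The tensor $\sT_U$ becomes a vector $\bg$ supported on $U_1$, with $g_i=\lambda_iy_iz_i$ and $|g_l|\le\lambda_l|y_lz_l|$. Any vector in the first mode completes an admissible tuple, so
\[
\|\beta\ba_j^{(1)}-\bg\|\le\tau .
\]
On $\Omega$ it follows that $|\beta|\ge\lambda_i/4-\tau\ge\lambda_i/5$.

Let $L$ be the random set of coordinates $l\in[d_1]\setminus\{i\}$ such that either $l\notin U_1$ or $f_l^{(2)}(J+j)\ge1/4$. The complement of $J+j$ is $J^c-j$, so \eqref{eq:split} gives $\lambda_l|z_l|\le2\tau$ for $l\in L\cap U_1$. Hence $\sum_{l\in L}g_l^2\le4\tau^2$, and on $\Omega$,
\begin{equation}\label{eq:partial}
\sum_{l\in L}\langle\ba_j^{(1)},\be_l\rangle^2\le\Big(\frac{3\tau}{|\beta|}\Big)^2\le\Big(\frac{15\tau}{\lambda_i}\Big)^2 .
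\end{equation}
Every $l\ne i$ belongs to $L$ with probability at least $1/4-3\eta$. This is clear if $l\notin U_1$. If $l\in U_1$, then $j(l)\ne j$, and the event $\{j\in J,\ j(l)\notin J\}$ has probability $1/4$. On this event $J+j=J-j(l)$, while $\PP\{f_l^{(2)}(J-j(l))<1/4\}\le3\eta$ by \eqref{eq:dictator}. Consequently
\[
\PP(\Omega\cap\{l\in L\})\ge1/4-13\eta\ge1/9\qquad\text{for all }l\ne i.
\]
The vector $\ba_j^{(1)}$ is not random. Multiplying \eqref{eq:partial} by the indicator of $\Omega$ and taking expectations therefore gives $\sin\angle(\ba_j^{(1)},\be_i)\le45\tau/\lambda_i$. Since \eqref{eq:split}, \eqref{eq:dictator} and \eqref{eq:chosen} hold for all modes, the same bound holds for every $\ba_j^{(q)}$.

\emph{Step 5: the weight of $\sX_j$.} Change signs so that $\langle\ba_j^{(q)},\be_i\rangle\ge0$ for all $q$, and write $\sX_j=\mu\sA$ with $\mu\in\RR$ and $\sA=\ba_j^{(1)}\circ\dots\circ\ba_j^{(p)}$. Then $\|\ba_j^{(q)}-\be_i\|\le64\tau/\lambda_i$, so
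\[
\|\sA-\be_i^{\circ p}\|\le64p\tau/\lambda_i\le1/8 .
\]
Fix an outcome in $\Omega$, and let $v=\sA(\be_i,\by,\bz,\be_i,\dots,\be_i)$. Then $|v-y_iz_i|\le64p\tau/\lambda_i$, so $v\ge1/8$. Also $|\mu v-\lambda_iy_iz_i|\le\tau$. It follows that $|\mu-\lambda_i|\le8(1+64p)\tau$, and
\[
\|\sX_j-\sT_i\|\le|\mu-\lambda_i|+64p\tau\le600p\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:subtract}]
Let $\sR_0=\sum_{j\in M}\mu_j\bb_j^{(1)}\circ\dots\circ\bb_j^{(p)}$. For $1\le q\le p$, let $\sR_q$ be the same sum with $\bb_j^{(q)}$ replaced by $\langle\ba_j^{(q)},\be_j\rangle\be_j$. By \eqref{eq:b}, every matricization of $\sR_0$ has nuclear norm at most $\Psi$. For $q\ge1$ the summands of $\sR_q$ are mutually orthogonal. Since $2p-4\ge p-1$ and $\Delta_j\le t\le\lambda_j$,
\[
\|\sR_q\|_{\rm F}^2\le\sum_{j\in M}\Delta_j^2\Big(\frac{\Delta_j}{\lambda_j}\Big)^{2p-4}\le t\Psi .
\]
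For each $q$, the matrices ${\sf Mat}_q(\sR_0),\dots,{\sf Mat}_q(\sR_p)$ therefore have at most $\Psi/\zeta+pt\Psi/\zeta^2$ singular values above $\zeta$ in total. Let $V_q$ consist of the vectors in $\RR^U$ orthogonal to all the corresponding left singular vectors.

Consider an admissible tuple, with $\bx_q\in\RR^U$ for all $q\ne q_0$. These vectors are orthogonal to $\be_j$ for $j\in M$, so $\sR$ and $\sR_0+\sR_{q_0}$ take the same value on the tuple. As some $\bx_q$ lies in $V_q$, each of $\sR_0$ and $\sR_{q_0}$ contributes at most $\zeta\prod_q\|\bx_q\|$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:unique}]
Let $\eta=1/(80p)$ and $\nu_i=\sX_i(\be_i,\dots,\be_i)\in[\lambda_i/2,2\lambda_i]$. We can write
\[
\sX_i=\nu_i(\be_i+\bv_i^{(1)})\circ\dots\circ(\be_i+\bv_i^{(p)}),\qquad \bv_i^{(q)}\perp\be_i .
\]
Contracting all modes but $q$ with $\be_i$ shows that $\nu_i\|\bv_i^{(q)}\|\le\eta\lambda_i$, so $\|\bv_i^{(q)}\|\le2\eta$. Define $\tilde\nu_i$ and $\tilde\bv_i^{(q)}$ in the same way from $\tilde\sX_i$, and put
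\[
\sD_i=\sX_i-\tilde\sX_i,\qquad \delta_i=|\nu_i-\tilde\nu_i|+\lambda_i\sum_q\|\bv_i^{(q)}-\tilde\bv_i^{(q)}\|,\qquad \ell_{iq}=\|\sD_i\times_{q'\ne q}\be_i\| .
\]
Both $|\nu_i-\tilde\nu_i|$ and $\|\nu_i\bv_i^{(q)}-\tilde\nu_i\tilde\bv_i^{(q)}\|$ are at most $\ell_{iq}$. Thus $\lambda_i\|\bv_i^{(q)}-\tilde\bv_i^{(q)}\|\le4\ell_{iq}$, and $\delta_i\le5\sum_q\ell_{iq}$.

Next, telescope $\sD_j$ into $p+1$ rank one tensors, by changing first the scalar and then one factor at a time. For a rank one tensor, the Cauchy--Schwarz inequality and $p-1\ge2$ give
\[
\sum_{i\ne j}\|(\bx_1\circ\dots\circ\bx_p)\times_{q'\ne q}\be_i\|\le\|\bx_q\|\prod_{q'\ne q}\|\bx_{q'}-\langle\bx_{q'},\be_j\rangle\be_j\| .
\]
In each of the $p+1$ tensors, at least one contracted mode carries $\be_j+\bv_j^{(q')}$ or $\be_j+\tilde\bv_j^{(q')}$, and each such mode contributes at most $2\eta$ to this product. Hence $\sum_{i\ne j}\|\sD_j\times_{q'\ne q}\be_i\|\le8\eta\delta_j$. Since $\sD_i=-\sum_{j\ne i}\sD_j$, we conclude that
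\[
\sum_i\delta_i\le5\sum_q\sum_i\ell_{iq}\le40p\eta\sum_j\delta_j=\tfrac12\sum_j\delta_j .
\]
So all $\delta_i$ vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:trace}]
Let $\bQ$ project onto the vectors in $\RR^U$ that are orthogonal to the first factors of the nonzero terms outside $M$. Then $\sum_{i\in U}(1-Q_{ii})\le m$. For $i\in U$, evaluate $\sX-\sT$ at $(\bQ\be_i,\be_i,\dots,\be_i)$. The terms outside $M$ vanish, and all arguments are orthogonal to $\be_j$ for $j\in M$. Therefore
\[
(\lambda_iQ_{ii}-\eps)_+\le\sum_{j\in M}\mu_j\,|\langle\bQ\bb_j^{(1)},\be_i\rangle|\prod_{q\ge2}|\langle\bb_j^{(q)},\be_i\rangle| .
\]
By the Cauchy--Schwarz inequality, the right sides add up over $i\in U$ to at most $\sum_{j\in M}\mu_j\prod_q\|\bb_j^{(q)}\|$. The lemma follows because $(\lambda_i-\eps)_+\le\lambda_i(1-Q_{ii})+(\lambda_iQ_{ii}-\eps)_+$.
\end{proof}

\end{document}
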